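# Multi-index denoising along unknown vector fields: the sparse zone splits

Claude

*Autonomous unpublished manuscript*

**Abstract**

For functions with regularity $s_i$ in $L_{p_i}$ along the $i$-th coordinate axis, Kerkyacharian, Lepski and Picard showed that the sparse zone carries a single minimax regime. We replace the axes by unknown smooth vector fields satisfying Hörmander's condition, and construct one estimator that depends neither on the fields, nor on the indices $(s_i,p_i)$, nor on the loss.

This estimator is minimax up to a logarithmic factor in every $L_p$, $1\le p\le\infty$. Under a homogeneity condition on volumes it is minimax up to a constant, with at most finitely many exceptional $p$. The rate is then read from a polygon determined by the Lie brackets of the fields, with one regime per vertex. For frames in dimension two the classical rates persist. In dimension three the sparse zone already splits, and the number of its regimes can grow linearly with the dimension. The main tool is a substitute for the commutativity of kernel estimators.

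**Key words and phrases:** nonparametric denoising, spatially varying anisotropy, Nikolskii classes, sparse zone, minimax adaptation, Hörmander vector fields.

## 1 Introduction

We observe, on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$,

$$Y_\varepsilon(dx)=f(x)\,dx+\varepsilon W(dx),$$

where $W$ is Gaussian white noise. Put $\bar\varepsilon=\varepsilon\sqrt{\log(1/\varepsilon)}$.

Suppose that $f$ has regularity $s_i$ in $L_{p_i}$ along the $i$-th axis. Let $\alpha=\sum1/s_i$ and $\gamma=\sum1/(s_ip_i)$. For $\gamma<1$ and $p_i\le p$, Kerkyacharian, Lepski and Picard [10, 11] found two minimax rates in $L_p$:

$$\varepsilon^{2/(2+\alpha)}\quad\text{(dense zone)},\qquad \bar\varepsilon^{\,(1-\gamma+\alpha/p)/(1-\gamma+\alpha/2)}\quad\text{(sparse zone)}.\tag{1}$$

In particular, [11] settled in the negative the question whether the sparse zone breaks into several regimes. Goldenshluger and Lepski [7] treated bounded densities. Lepski [13] removed the restrictions on the indices and obtained adaptation without loss away from the boundary between the zones.

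In these works the directions of regularity are constant and known. In an image they turn from point to point, and they are unknown. Unknown constant directions are studied in [1, 6], known isotropic geometries in [3], and composite functions in [9]. Here the directions are smooth vector fields $X_1,\dots,X_m$. They need not commute, they may degenerate, and each has its own pair $(s_i,p_i)$. We obtain three results.

- The minimax $L_p$ risk is given, up to a logarithmic factor, by an explicit functional of the Lie brackets. One estimator attains this functional for all fields, indices and losses (Theorems 1 and 2).
- For *regular* structures the bounds match up to constants, so that not knowing the fields costs nothing. This includes the boundaries between regimes, unless the boundary value of $p$ is one of the $p_i$ (Theorem 3).
- The single sparse regime of [11] does not survive when the directions twist. For a rotating orthonormal frame in dimension $2k+1$ there can be $k+1$ sparse regimes, with all the assumptions of [11] on the indices in force (Corollary 1).

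For $p\le2$, unknown directions can be approached by model selection. The sparse zone lies in $p>2$, where the available selection rules compare two smoothers $P,Q$ through their product and rely on $PQ=QP$; see [5, 14]. Smoothers along different vector fields do not commute. We prove that there is nevertheless one linear smoother that has the right bias for both geometries, and whose variance has the order of the larger of the two (Proposition 1).

Several ingredients are borrowed. Lifting to a free nilpotent group is the idea of Rothschild and Stein [17]. The volumes and charts come from Nagel, Stein and Wainger [15], Tao and Wright [19] and Street [18], and polygons of brackets appear in [19]. We use a finiteness theorem of Antonelli and Le Donne [2]. Testing residuals goes back to Nemirovskii [16], and the last step of the procedure is Lepski's rule [12].

Section 2 defines the classes and the estimator, states the results and computes the rates. Section 3 proves the upper bound and Section 4 the lower bound.

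## 2 Adaptive procedure for regularity along vector fields

### 2.1 Nikolskii balls and their rate

#### 2.1.1 Structures

A *structure* is a list $\Sigma=(X_i,s_i,p_i)_{i\le m}$ of $C^\infty$ vector fields on $\mathbb T$ and numbers $s_i>0$, $p_i\in[1,\infty]$. For a word $w=(i_1,\dots,i_k)$ let $X_w=[X_{i_1},[X_{i_2},\dots,X_{i_k}]]$. For a $d$-tuple of words $I=(w_1,\dots,w_d)$ let

$$\lambda_I=\det(X_{w_1},\dots,X_{w_d}),\qquad \alpha_I=\sum\frac1{s_i},\qquad\gamma_I=\sum\frac1{s_ip_i},$$

where the sums run over the letters of $I$ with multiplicity. We assume Hörmander's condition: at each point some $\lambda_I$ is nonzero. Put

$$\theta=\min_{x\in\mathbb T}\ \sup_{I:\lambda_I(x)\ne0}\Big(\frac{1-\gamma_I}{\alpha_I}\Big)_+ .$$

The minimum exists by lower semicontinuity. For the coordinate fields, $\theta>0$ is the condition $\gamma<1$ of [11]. **We assume that either $\theta>0$ or all $p_i$ are finite.**

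Fix an integer $n\ge2$ and a number $\Lambda\ge1$. For $(a,t)\in(0,1]^2$ set

$$h_i=(a\,t^{1/p_i})^{1/s_i},\qquad V(x)=V(x;a,t)=\max_I|\lambda_I(x)|\,a^{\alpha_I}t^{\gamma_I}.\tag{2}$$

The maximum is over tuples of words of length at most $2dn^4$. We call $(a,t)$ *admissible* if $a\le t^\theta$.

**Definition 1.** $\mathfrak S=\mathfrak S(n,\Lambda)$ is the set of structures with the following properties.

1. $m\le n$, $1/n\le s_i<n$ and $\|X_i\|_{C^R}\le\Lambda$, where $R=R(d,n)$ is a sufficiently large integer.
2. At each $x$, $|\lambda_I(x)|\ge1/\Lambda$ for some tuple of words of length at most $n$.
3. Either $\theta=0$ and all $p_i\le n$, or $\theta\ge1/n$ and $V(x;t^\theta,t)\ge t/\Lambda$ for all $x,t$.

Every structure belongs to some $\mathfrak S(n,\Lambda)$, by compactness. For item 3, note that if $\theta\ge1/n$, each point has a tuple with $\lambda_I(x)\ne0$ and $\theta\alpha_I+\gamma_I\le1$, and such a tuple has at most $n^2$ letters.

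**Definition 2.** Let $\Delta_{\tau X}f=f\circ e^{\tau X}-f$, where $e^{\tau X}$ is the flow of $X$. The ball $B(\Sigma,M)$ consists of the functions with

$$\|f\|_\infty\le M,\qquad\|\Delta^n_{\tau X_i}f\|_{p_i}\le M|\tau|^{s_i}\quad(|\tau|\le1,\ i\le m).$$

Constants $c,C$ depend only on $d,n,\Lambda$. In Theorems 2 and 3, Corollary 1 and their proofs, they may also depend on $\Sigma,M,p$. The noise level is always below a threshold with the same dependence. We write $|\cdot|$ for Lebesgue measure.

For admissible pairs,

$$(at)^n\le h_i\le(at)^{1/(2n^2)},\qquad \Lambda^{-1}(at)^{dn^2}\le V\le C\max_ih_i,\qquad\min_xV(x)\le Ct.\tag{3}$$

The upper bound on $h_i$ uses $p_i\le n$ if $\theta=0$, and $t\ge a^n$ otherwise. The last bound holds at a point where the minimum defining $\theta$ is attained. By (3), raising the maximal word length in (2) changes $V$ only by a bounded factor.

#### 2.1.2 The rate

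Think of details of height $a$ covering a set of measure $t$. The ball forces them to have width at least $h_i$ along $X_i$, so one detail placed at $x$ occupies a volume $V(x)$.

**Definition 3.** An admissible pair $(a,t)$ is *hidden* if

$$\big|\{x:\ a^2V(x;a,t)\le\varepsilon^2\log(e/t)\}\big|\ge t .$$

Let $T(a)=T_\Sigma(a)$ be the supremum of the $t$ for which $(a,t)$ is hidden, with $\sup\emptyset=0$. With $\mathcal A=\{1,\frac12,\frac14,\dots\}\cap[\varepsilon,1]$, put

$$\psi_p=\Big(\sum_{a\in\mathcal A}a^pT(a)\Big)^{1/p},\qquad\psi_\infty=\max\{a\in\mathcal A:T(a)>0\}.$$

A hidden pair remains hidden when $a$ decreases. By (3), $T(\min\mathcal A)=1$, so $\psi_p\ge\varepsilon$.

A structure is *regular* if $\max_xV/\min_xV$ is bounded over all admissible pairs.

### 2.2 Construction of the estimator

#### 2.2.1 A kernel for two geometries

Set

$$\beta=\frac1{dn^2+2},\qquad\eta=\frac\beta{2n^2},\qquad\sigma=\frac1{4n^2+1},\qquad N=\Big\lceil\frac{3dn^2+1}{\eta\sigma}\Big\rceil .$$

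A *working pair* is an admissible pair with $a\ge\varepsilon$ and $\varepsilon^3\le at\le\varepsilon^\beta$. For such pairs,

$$\varepsilon^{3n}\le h_i\le\varepsilon^\eta,\qquad c\,\varepsilon^{3dn^2}\le V\le C\varepsilon^\eta.\tag{4}$$

A function $F$ is *$(a,t)$-small* if $F=F_0+F_1$ with $\|F_0\|_\infty\le Ca$ and $\|F_1\|_1\le Cat$. This implies $|\{|F|>Ca\}|\le Ct$, with a larger $C$. By truncation, $F$ is small whenever $\|F\|_q\le Cat^{1/q}$ for some $q\in[1,\infty]$.

**Proposition 1.** *Let $\Sigma,\Sigma'\in\mathfrak S$ have working pairs $(a,t)$ and $(a',t')$, with volumes $V,V'$. The linear operator $K$ defined in (11) below has the following properties.*

1. *$|KF(x)|\le C\,(V\wedge V')(x)^{-1/q}\|F\|_q$ for $1\le q\le\infty$.*
2. *For $f\in B(\Sigma,\Lambda)$, the function $f-Kf$ is $(a,t)$-small. If $\theta>0$ and $a=t^\theta$, then $\|f-Kf\|_\infty\le Ca$.*
3. *The same holds on $B(\Sigma',\Lambda)$, with $a',t',\theta'$.*

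#### 2.2.2 Estimation procedure

Let $\chi$ be a standard smooth mollifier of radius $r=\varepsilon^{\eta N}$, and let $\ell(t)=\log(e/(t\vee\varepsilon^2))$. Let $\mathcal N(b)$ be the set of continuous functions $\zeta$ such that

$$\Big|\Big\{|K\zeta|>b\sqrt{\ell(t)/(V\wedge V')}\Big\}\Big|\le t$$

for all $t\in[0,1]$ and all the operators $K$ of Proposition 1. By Fatou's lemma, this set is closed in $C(\mathbb T)$. A function $g$ is *accepted* if $\varepsilon^{-1}\chi*(Y_\varepsilon-g)\in\mathcal N(2C_0)$. The constants $C_0,C_1$ are those of Lemmas 7 and 9.

**First step.** For $a\in\mathcal A$, and for $t$ either zero or dyadic in $[\varepsilon^2,1]$, fix an $L_2$-dense sequence in

$$\bigcup\{B(\Sigma,\Lambda):\ \Sigma\in\mathfrak S,\ T_\Sigma(a)\le t\},$$

when this set is nonempty. For each $a$, take the least $t$ whose sequence has an accepted term, and let $g_a$ be the first such term. If there is none, put $g_a=0$.

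**Second step.** Define

$$\hat a(x)=\min\{a\in\mathcal A:\ |g_a(x)-g_b(x)|\le2C_1b\ \text{ for all }b\in\mathcal A,\ b\ge a\},\qquad f^*_\varepsilon(x)=g_{\hat a(x)}(x).$$

This measurable estimator depends only on $\varepsilon,d,n,\Lambda$. We make no claim of computational efficiency.

### 2.3 Minimax rates

#### 2.3.1 Upper bounds

**Theorem 1.** *For every $\Sigma\in\mathfrak S$ and every $p\in[1,\infty]$,*

$$\sup_{f\in B(\Sigma,\Lambda)}\big(E_f\|f^*_\varepsilon-f\|_p^n\big)^{1/n}\le C\psi_p .$$

By Lemma 8 below, $\psi_\infty\asymp\bar\varepsilon^{\,2\theta/(2\theta+1)}$ for every structure.

#### 2.3.2 Lower bounds

Write $\mathcal R_p(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}E_f\|\tilde f-f\|_p$. The infimum includes estimators that know $\mathcal F$.

**Theorem 2.** *Let $\Sigma\in\mathfrak S$ and $M>0$. Put $\kappa=1$ if $\Sigma$ is regular, and $\kappa=(\log1/\varepsilon)^{-1/2}$ otherwise.*

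1. *For $p<\infty$, $\ \mathcal R_p(B(\Sigma,M))\ge c\kappa\max_{a\in\mathcal A}aT(a)^{1/p}$.*
2. *If $p=\infty$ or $p\notin\{p_1,\dots,p_m\}$, then $\mathcal R_p(B(\Sigma,M))\ge c\kappa\psi_p$.*
3. *If $\mathcal F$ is the union of the spatial translates of $B(\Sigma,M)$, then $\mathcal R_\infty(\mathcal F)\ge c\psi_\infty$.*

**Remark.** Two logarithmic gaps remain. One is a factor $\sqrt{\log1/\varepsilon}$ for structures that are not regular. By item 3, the bound of Theorem 1 is nevertheless sharp for $p=\infty$ once the position of the structure is unknown. The other is a factor of at most $(\log1/\varepsilon)^{1/p}$ when $p$ is one of the $p_i$. ⋄

#### 2.3.3 The zones

For a regular structure, consider the convex polygonal region

$$\Pi=\{(y,z):\ z\ge0,\ \ y\ge\theta z,\ \ (2+\alpha_I)y+\gamma_Iz\ge2\ \text{ for all }I\text{ in (2) with }\lambda_I\not\equiv0\},$$

and put $b(p)=\min_\Pi(y+z/p)$.

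**Theorem 3.** *Let $\Sigma\in\mathfrak S$ be regular, $0<M\le\Lambda$ and $p<\infty$. Then*

$$\psi_p\asymp\begin{cases}\varepsilon^{b(p)}&\text{if the only minimizer is the vertex with }z=0\ \text{(dense zone)},\\ \bar\varepsilon^{\,b(p)}&\text{if the only minimizer is a vertex with }z>0\ \text{(sparse zones)},\\ \bar\varepsilon^{\,b(p)}(\log1/\varepsilon)^{1/p}&\text{if the minimizers form an edge (boundaries)}.\end{cases}$$

*This is the order of $\mathcal R_p(B(\Sigma,M))$, and $f^*_\varepsilon$ attains it. The only possible exception to the lower bound is a boundary value of $p$ equal to some $p_i$.*

*Proof.* By regularity, $V\asymp\max_Ia^{\alpha_I}t^{\gamma_I}$, over the tuples defining $\Pi$. Put

$$F(t,\varepsilon)=t^{1/p}\min\Big\{t^\theta,\ \min_I(\varepsilon^2t^{-\gamma_I})^{1/(2+\alpha_I)}\Big\},\qquad F_t=F\big(t,\varepsilon\sqrt{\log(e/t)}\big).$$

For fixed $t$, the supremum of $at^{1/p}$ over hidden pairs is of order $F_t$, and $F_{t/2}\asymp F_t$. Summing geometric series in $a$ or in $t$ gives

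$$\psi_p^p\asymp\sum_{t\text{ dyadic}}F_t^p,\qquad\max_aaT(a)^{1/p}\asymp\sup_tF_t .$$

(Amplitudes below $\varepsilon$ contribute only $O(\varepsilon^p)$.)

We have $F(\varepsilon^z,\varepsilon)=\varepsilon^{y(z)+z/p}$, where $y(z)=\min\{y:(y,z)\in\Pi\}$ is convex and piecewise linear. So $F(\cdot,\varepsilon)$ has maximum $\varepsilon^{b(p)}$ and decays geometrically in the dyadic distance to its maximizers. Also $F(t,\mu\varepsilon)\le(1\vee\mu)F(t,\varepsilon)$.

In the dense zone, this inequality with $\mu^2=\log(e/t)$ shows that the sum has the order of its term $t=1$. In the other cases, compare $F_t$ with $F(t,\bar\varepsilon)$, using $\mu^2=\log(e/t)/\log(1/\varepsilon)$. This ratio is of order one at $t=\bar\varepsilon^{\,z}$ for $z$ in a compact subset of $(0,\infty)$. A vertex thus gives a sum of the order of its largest term $\bar\varepsilon^{\,pb(p)}$. An edge gives of order $\log(1/\varepsilon)$ such terms. Theorems 1 and 2 conclude. □

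A *frame* is a family of $d$ fields that are independent at every point.

**Corollary 1.**

1. *If a frame satisfies $[X_i,X_j]\in\operatorname{span}(X_i,X_j)$ for all $i,j$, and $\gamma<1$, then the rates are those of (1). This covers every frame in dimension two.*
2. *Let $d=3$, and let the frame satisfy $[X_1,X_2]\notin\operatorname{span}(X_1,X_2)$ at every point. For $(s_i)=(2,2,2)$ and $(p_i)=(3,3,1)$,*
$$b(p)=\min\Big\{\frac47,\ \ \frac13+\frac1p,\ \ \frac14+\frac3{2p}\Big\}.$$
*There are two sparse regimes, $21/5<p<6$ and $p>6$. Both are faster than (1), whose sparse exponent here is $\frac2{11}+\frac{18}{11p}$.*
3. *For $d=2k+1$ there are an orthonormal frame and indices with $\gamma<1$ that give $k+1$ sparse regimes, all in the range $p>\max p_i$.*

*Proof.* 1. The brackets of words omitting the letter $j$ lie in the span of the $X_i$, $i\ne j$. So every nonzero $\lambda_I$ involves all the letters, and $V\asymp h_1\cdots h_d=a^\alpha t^\gamma$. Then $\theta=(1-\gamma)/\alpha$, and the two vertices of $\Pi$ give (1).

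2. Here $h_1=h_2$ and $h_1^3\le h_3\le h_1$. Hence
$$V\asymp h_1^2\max(h_3,h_1^2)=\max(a^{3/2}t^{5/6},\,a^2t^{2/3}),\qquad\theta=1/6 .$$
The vertices are $(\frac47,0)$, $(\frac13,1)$ and $(\frac14,\frac32)$.

3. In coordinates $x_0,\dots,x_{2k}$, let $X_0=\partial_0$, and let $(X_{2j-1},X_{2j})$ be $(\partial_{2j-1},\partial_{2j})$ rotated by the angle $2\pi x_0$. Choose distinct $e_j\in[\frac14,\frac13]$ and put
$$p_0=p_{2j-1}=3,\qquad1/p_{2j}=\tfrac23+e_j,\qquad s_i=s=\tfrac13+\sum_l1/p_l .$$
Bracketing with $X_0$ exchanges the two fields of each pair up to a constant, and the other fields commute. So $V\asymp h_0^{k+1}\prod_j\max(h_{2j},h_0^2)$, and
$$\theta=\max_{J\subset\{1,\dots,k\}}\frac{1/3+\sum_{j\in J}e_j}{d+\#J}\le\frac16 .$$
The $j$-th factor switches on the ray $y=e_jz$. Thus $\Pi$ has a vertex on each of these $k$ rays and one on $y=\theta z$. The boundary values $(2+\alpha_I)/\gamma_I$ are finite and increase along the polygon. The first is $(2s+d)/\sum_l p_l^{-1}>3$. □

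## 3 Proof of the upper bound

Repeating a triple $(X_i,s_i,p_i)$ changes neither the ball nor $V$, so we take $m=n$.

### 3.1 Identities on a nilpotent group

Let $G$ be a free nilpotent Lie group with generators $Z_i$, identified with its Lie algebra through the exponential map. All measures are finite, signed and compactly supported, and $\mathbf e$ is the unit mass at the identity. Left-invariant differential operators are viewed as distributions at the identity, so that $\langle\mu*D,F\rangle=\langle\mu,DF\rangle$.

A measure has *order $L$* if it annihilates the polynomials of weighted degree less than $L$. This space of polynomials is invariant under left and right translations, so the measures of order $L$ form a two-sided ideal. A *line measure* is a measure carried by one of the lines $\mathbb RZ_i$. It has order $L$ when its moments of degrees $0,\dots,L-1$ vanish.

**Lemma 1.** *For every $L$ there are line measures $k_1,\dots,k_D$ with smooth densities, $D=\dim G$, such that each $\mathbf e-k_j$ has order $L$ and $\phi=k_1*\dots*k_D\in C_c^\infty(G)$. Moreover,*

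$$\mathbf e-\phi=\sum_jk_1*\dots*k_{j-1}*(\mathbf e-k_j).\tag{5}$$

*Proof.* Some map $\Gamma(\tau)=e^{\tau_1Z_{i_1}}\cdots e^{\tau_DZ_{i_D}}$ is a diffeomorphism on a small box. This is the usual proof of Chow's theorem: if $j<D$ factors parametrize a $j$-dimensional manifold, some generator fails to be tangent to it somewhere, and we append that generator. On each side of the box choose a smooth compactly supported $k_j$ with integral one and vanishing moments of degrees $1,\dots,L-1$. This is possible on any interval. Then $\phi$ is the image of $\bigotimes k_j$ under $\Gamma$, so it is smooth. The sum (5) telescopes. □

**Lemma 2.** *There is $L\ge n$ such that every $\varphi\in C_c^\infty(G)$ of order $L$ is a finite sum $\sum_j\varphi_j*\nu_j$, where $\varphi_j\in C_c^\infty(G)$ and the $\nu_j$ are fixed line measures of order $n$. The $\varphi_j$ stay in a bounded subset of $C_c^\infty(G)$ when $\varphi$ does.*

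*Proof.* By [2, Theorem 1.1], the functions $F$ on $G$ with $Z_i^nF=0$ for all $i$ form a finite-dimensional space. Choose $L_0\ge n$ exceeding the weighted degrees of the polynomials in this space.

Let $\mathcal U_k$ be the space of left-invariant operators that are homogeneous of degree $k$. Evaluation of $DF$ at the identity puts $\mathcal U_k$ in duality with the homogeneous polynomials of degree $k$ [4, Chapter 1]. Let $k\ge L_0$. If such a polynomial $F$ is orthogonal to all $\mathcal U_{k-n}Z_i^n$, then $Z_i^nF=0$ for all $i$, so $F=0$. Therefore

$$\mathcal U_k=\sum_i\mathcal U_{k-n}Z_i^n\qquad(k\ge L_0).$$

Let $L$ be $L_0$ times the step of $G$. Then $\varphi$ annihilates the polynomials of ordinary degree less than $L_0$. Successive integrations in the coordinates give $\varphi=\sum_{|\mathbf k|=L_0}\partial^{\mathbf k}\varphi_{\mathbf k}$, with $\varphi_{\mathbf k}\in C_c^\infty$ depending linearly and continuously on $\varphi$. By homogeneity, $\partial^{\mathbf k}$ is a combination, with polynomial coefficients, of elements of $\mathcal U_k$ with $k\ge L_0$. Hence $\varphi=\sum_i\tilde\varphi_i*Z_i^n$ with $\tilde\varphi_i\in C_c^\infty$.

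Finally, take a smooth density $k$ on $\mathbb RZ_i$ such that $\mathbf e-k$ has order $n$. Then

$$\tilde\varphi_i*Z_i^n=\tilde\varphi_i*(Z_i^n*k)+(\tilde\varphi_i*Z_i^n)*(\mathbf e-k),$$

and $Z_i^n*k$ is also a line measure of order $n$. □

From now on $G$ has step $N$ and $2n$ generators. Let $G_1$ and $G_2$ be the subgroups generated by the first $n$ and the last $n$ of them. Fix $L$ for which Lemma 2 holds in all three groups. Let $\phi,\phi_1,\phi_2$ be given by Lemma 1 in $G,G_1,G_2$ respectively.

**Lemma 3.** *The commutator $\mathbf c=\phi_1*\phi_2-\phi_2*\phi_1$ is a finite sum*

$$\mathbf c=\sum_j\omega_j*\nu_j,\tag{6}$$

*where the $\nu_j$ are line measures of order $n$, and each $\omega_j$ either belongs to $C_c^\infty(G)$ or equals $\mathbf c*\mu_j$ for a measure $\mu_j$.*

*Proof.* The measure $\mathbf c$ is also the commutator of $\mathbf e-\phi_1$ and $\mathbf e-\phi_2$, so it has order $L$. Write $\mathbf c=\mathbf c*(\mathbf e-\phi)+\mathbf c*\phi$. Apply (5) to the first term and Lemma 2 to the second. □

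### 3.2 Approximation and embedding properties

#### 3.2.1 Action on the torus

Given structures $\Sigma,\Sigma'$ and bandwidths $h,h'$, substitute for the generators the fields

$$(H_1,\dots,H_{2n})=(h_1X_1,\dots,h_nX_n,\,h_1'X_1',\dots,h_n'X_n').$$

When there is one structure we use only $G_1$ and the first $n$ fields. Let $\delta$ be the largest bandwidth in use.

An element $u$ of the group is a Lie polynomial of degree at most $N$, so it defines a vector field $u(H)$. Put

$$E(u)=e^{u(H)},\qquad\pi(\mu)F(x)=\int F(E(u)x)\,\mu(du).$$

For bounded $u$, the Jacobian of $E(u)$ is bounded above and below. So $\pi(\mu)$ is bounded on every $L_q$, uniformly in the structures and bandwidths. For bounded $u_1,\dots,u_k$, the Campbell–Hausdorff formula gives

$$E(u_k)\cdots E(u_1)x=E(u_1\cdots u_k)x+O(\delta^{N+1}).\tag{7}$$

Indeed, with the fields $H_i/\delta$ held fixed, both sides have the same Taylor expansion in $\delta$ up to order $N$. The estimate may be differentiated in the $u_j$.

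We use the following case of [18, Theorems 1.3 and 4.1].

**Proposition 2 (Street).** *Let finitely many fields $H_w$ span $\mathbb R^d$ at every point and satisfy $[H_w,H_{w'}]=\sum_vc^v_{ww'}H_v$. Let $\varrho$ be their control distance. Let $\mathcal V(x)$ be the largest of the numbers $|\det(H_{w_1},\dots,H_{w_d})(x)|$, and take a tuple attaining it. There are $r_0,r_1>0$ such that the map*

$$\Phi_x(v)=\exp\Big(\sum_jv_jH_{w_j}\Big)x,\qquad|v|<r_0,$$

*is injective, has Jacobian of order $\mathcal V(x)$, and has image containing $\{\varrho(x,\cdot)<r_1\}$. The fields $\Phi_x^*H_w$ are bounded in $C^n$. All constants depend only on $d$, $n$, the number of fields, and bounds on finitely many derivatives of the $H_w$ and $c^v_{ww'}$.*

We apply it to the brackets $H_w$ of length at most $N$, with $\delta$ small, in two situations: one structure with an admissible pair, or two structures with working pairs.

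To check the hypothesis, note that if $|w|+|w'|\le N$, the Jacobi identity gives constant coefficients. Otherwise expand the bracket on the $X_v$, $|v|\le n$, by item 2 of Definition 1. The coefficients of the $H_v$ and their derivatives are then $O(\delta^{N+1}/\min_ih_i^n)=O(1)$, by (3) or (4).

For one structure $\mathcal V\asymp V$, and for two $\mathcal V\ge V\vee V'$. There are two consequences.

First, the image of $\Phi_x$ has measure of order $\mathcal V(x)$. On this image $\mathcal V\le C\mathcal V(x)$, because the pulled-back fields are bounded.

Second, the map $u\mapsto\Phi_x^{-1}(E(u)x)$ is bounded in $C^2$ near $0$, and its differential at $0$ has a bounded right inverse. By the implicit function theorem, it sends Lebesgue measure on a fixed small ball to a measure with bounded density. So, for a bounded density $\varphi$ supported in that ball, the kernel of $\pi(\varphi)$ at $x$ is at most $C/\mathcal V(x)$. By Hölder's inequality,

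$$|\pi(\varphi)F(x)|\le C\,\mathcal V(x)^{-1/q}\|F\|_q\qquad(1\le q\le\infty).\tag{8}$$

Group dilations preserve convolution identities, lines and orders. After one fixed dilation, we may therefore assume that (8) applies to all the smooth densities used in Propositions 1 and 3.

#### 3.2.2 Approximation properties

Throughout this part, $f\in B(\Sigma,\Lambda)$.

**Lemma 4.** *If $\nu$ is a fixed line measure of order $n$ on $\mathbb RZ_i$, $i\le n$, then $\|\pi(\nu)f\|_{p_i}\le Ch_i^{s_i}$. For the bandwidths (2), $\pi(\nu)f$ is thus $(a,t)$-small.*

*Proof.* Consider the Steklov mean

$$f_1=\sum_{k=1}^n(-1)^{k+1}\binom nk\int_{[0,1]^n}f\circ e^{k(v_1+\dots+v_n)H_i/n}\,dv .$$

Both $f-f_1$ and $H_i^nf_1$ are bounded combinations of differences $\Delta^n_{\tau X_i}f$ with $|\tau|\le h_i$. Their $L_{p_i}$ norms are therefore at most $Ch_i^{s_i}$. Taylor's formula along the flow gives $\|\pi(\nu)f_1\|_{p_i}\le C\|H_i^nf_1\|_{p_i}$. □

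The next lemma is a crude form of Hörmander's estimate [8].

**Lemma 5.** *For $0<\rho\le1$ there is $f_\rho$ with $\|f-f_\rho\|_1+\rho\operatorname{Lip}f_\rho\le C\rho^\sigma$.*

*Proof.* We may assume that $\rho$ is small. Use Lemma 1 with $L=n$ in the free group of step $n$ on $n$ generators, and take all bandwidths equal to $\delta=\rho^{n\sigma}$. Put

$$f_\rho(x)=\pi(k_1)\cdots\pi(k_D)f(x)=\int f(\Psi(x,\tau))\prod_jk_j(\tau_j)\,d\tau,$$

where $\Psi$ is the corresponding composition of flows. Telescoping and Lemma 4 give $\|f-f_\rho\|_1\le C\delta^{1/n}=C\rho^\sigma$.

By (7) at step $n$, $\Psi(x,\tau)=E(\Gamma(\tau))x+O(\delta^{n+1})$ in $C^1$. Also by (7), the derivative of $u\mapsto E(u)x$ along the left-invariant field $Z_w$ is $\delta^{|w|}X_w(E(u)x)+O(\delta^{n+1})$. By item 2 of Definition 1, the matrix $J=\partial_\tau\Psi$ thus satisfies $JJ^\top\ge c\,\delta^{2n}I$.

For smooth $f$ we have $\partial_x(f\circ\Psi)=\partial_\tau(f\circ\Psi)\,J^\top(JJ^\top)^{-1}\partial_x\Psi$. Integration by parts in $\tau$ gives $\operatorname{Lip}f_\rho\le C\delta^{-4n}\|f\|_\infty$, and this extends to bounded $f$ by approximation. Finally, $\rho\delta^{-4n}=\rho^\sigma$. □

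**Lemma 6.** *Suppose that a finite sum of convolution products of measures vanishes. Let $D$ be the operator obtained by replacing each factor $\mu$ with $\pi(\mu)$. Then*

$$\|Df\|_1\le C\delta^{N\sigma},\qquad\|Df\|_\infty\le C\delta^{N\sigma}\big(1+\|D\|_{1\to\infty}\big).$$

*The same holds on $B(\Sigma',\Lambda)$. Here $C$ also depends on bounds for the number, masses and supports of the factors.*

*Proof.* By (7), $\|DF\|_\infty\le C\delta^N\operatorname{Lip}F$. Split $f$ as in Lemma 5, with $\rho=\delta^N$. □

#### 3.2.3 Embedding

The second part of the next result plays the role that Nikolskii's embedding theorem has in [11].

**Proposition 3.** *Let $(a,t)$ be a working pair, $P=\pi(\phi_1)$ and $f\in B(\Sigma,\Lambda)$. Then $f-Pf$ is $(a,t)$-small. If $\theta>0$ and $a=t^\theta$, then $\|f-Pf\|_\infty\le Ca$.*

*Proof.* By (3), $\delta^{N\sigma}\le at$ for every admissible pair. The first claim follows from (5) and Lemmas 4 and 6.

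For the second, let $t_k=2^{-k}t$ and $a_k=t_k^\theta$. Let $\pi_k$ be the action associated with $(a_k,t_k)$, and $P_k=\pi_k(\phi_1)$. Then $P_{k+1}=\pi_k(\tilde\phi)$, where $\tilde\phi$ is the image of $\phi_1$ under the automorphism

$$Z_i\mapsto2^{-(\theta+1/p_i)/s_i}Z_i .$$

Since $\theta\le n$, the function $\tilde\phi-\phi_1$ lies in a fixed bounded subset of $C_c^\infty(G_1)$. It has order $L$, so Lemma 2 gives $\tilde\phi-\phi_1=\sum_j\varphi_j*\nu_j$. Thus

$$P_{k+1}-P_k=\sum_j\pi_k(\varphi_j)\pi_k(\nu_j)+D_k,$$

with $D_k$ as in Lemma 6.

By item 3 of Definition 1 and (8), the operators $\pi_k(\varphi_j)$ and $D_k$ have $L_1\to L_\infty$ norm at most $C/t_k$. Lemmas 4 and 6 give $\|(P_{k+1}-P_k)f\|_\infty\le Ca_k$. Since $P_kf\to f$ in $L_1$ and $\theta\ge1/n$, it remains to sum a geometric series. □

### 3.3 Proof of Proposition 1

Let $P=\pi(\phi_1)$ and $Q=\pi(\phi_2)$. With the notation of (6), put $S_j=\pi(\omega_j)$ in the smooth case, and $S_j=(PQ-QP)\pi(\mu_j)$ in the other. Let $J_1$ index the $\nu_j$ whose line lies in $G_1$, and let $J_2$ index the rest. Then

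$$PQ-QP=\sum_{j\in J_1\cup J_2}S_j\pi(\nu_j)+D,\tag{9}$$

with $D$ as in Lemma 6. Each $S_j$ either comes from a smooth density on $G$, or is a difference of two products that contain both $P$ and $Q$. So (8) gives

$$\|S_j\|_{1\to\infty}\le C/\min_xV\qquad\text{and}\qquad\|S_j\|_{1\to\infty}\le C/\min_xV'.\tag{10}$$

Define

$$K=P+Q-QP-\sum_{j\in J_1}S_j\pi(\nu_j).\tag{11}$$

The leftmost factor of every term is $P$, $Q$ or $\pi(\omega_j)$ with $\omega_j$ smooth. Hence (8) proves item 1.

By (11) and (9), the operator $I-K$ has two expressions:

$$I-K=(I-Q)(I-P)+\sum_{j\in J_1}S_j\pi(\nu_j)=(I-P)(I-Q)-\sum_{j\in J_2}S_j\pi(\nu_j)-D .$$

Apply the first to $f\in B(\Sigma,\Lambda)$. The functions $(I-P)f$ and $\pi(\nu_j)f$, $j\in J_1$, are small by Proposition 3 and Lemma 4. Operators bounded on $L_1$ and $L_\infty$ preserve smallness, so $f-Kf$ is small.

If $\theta>0$ and $a=t^\theta$, then $V\ge t/\Lambda$. By (10), each $S_j$ then maps small functions to functions bounded by $Ca$. Together with Proposition 3, this completes item 2.

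For $g\in B(\Sigma',\Lambda)$, use the second expression in the same way. By Lemma 6 and (4), the additional term satisfies

$$\|Dg\|_\infty\le C\varepsilon^{\eta N\sigma-3dn^2}\le C\varepsilon\le Ca'.\qquad\square$$

### 3.4 The stochastic term

**Lemma 7.** *There is $C_0$ such that $\xi=\chi*W$ belongs to $\mathcal N(C_0)$ with probability at least $1-\varepsilon^n$.*

*Proof.* By (11),

$$KF(x)=\int F(\Psi_K(x,\mathbf u))\,\mathbf m(d\mathbf u),\qquad\Psi_K(x,\mathbf u)=E(u_4)\cdots E(u_1)x,$$

for one fixed measure $\mathbf m$ on $G^4$. Let $v_K(x)$ be $\varepsilon^{-\eta/2}$ plus the standard deviation of $K\xi(x)$. By Proposition 1 and (4), $v_K\le C(V\wedge V')^{-1/2}$.

Sobolev's inequality gives $E(\operatorname{Lip}\xi)^2\le Cr^{-3d-2}$. Hence there is $B=B(d,n)$ with the following property. Changing $\Psi_K(x,\cdot)$ uniformly by at most $C\varepsilon^B$ changes the standard deviation of $K\xi(x)$ by at most 1. Outside one event of probability $\varepsilon^n/3$, it also changes $K\xi(x)$ by at most 1. So it suffices to work on $C\varepsilon^B$-nets, which we choose inside the families concerned.

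*Small $t$.* The derivatives of order $k\ge1$ of $\Psi_K(x,\cdot)$ are $O(\varepsilon^{\eta k})$. So each of these maps is within $C\varepsilon^B$ of a polynomial map with bounded degree and coefficients. As $x$ and $K$ vary, they therefore admit a net of cardinality at most $\varepsilon^{-C}$. A union bound gives

$$|K\xi(x)|\le Cv_K(x)\sqrt{\log(1/\varepsilon)}\qquad\text{for all }K,x,$$

outside a further event of probability $\varepsilon^n/3$. This settles $t\le2\varepsilon^{\eta/2}$.

*Large $t$.* The operator $K$ is determined by the fields $H_i$, which lie in a ball of $C^R$. The map $\Psi_K$ depends on them in a Lipschitz way for the $C^N$ norm. By the Kolmogorov–Tikhomirov entropy bound, the maps $\Psi_K$ admit a net of log-cardinality at most $C\varepsilon^{-Bd/(R-N)}$. For $R$ large, this is at most $C\varepsilon^{-\eta/4}$.

Fix $K$ in this net and a dyadic $t\ge\varepsilon^{\eta/2}$. Put

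$$\lambda=2\sqrt{\log(e/t)},\qquad U=\big\|(|K\xi|/v_K-\lambda)_+\big\|_2 .$$

Then $EU\le e^{-\lambda^2/4}=t/e$. As a function of $W$, $U$ is Lipschitz with constant $C\varepsilon^{\eta/2}$. Gaussian concentration gives

$$P(U>\sqrt t)\le\exp(-c\,\varepsilon^{-\eta/2}).$$

When $U\le\sqrt t$, we have $|\{|K\xi|>(\lambda+1)v_K\}|\le t$. A union bound over the net and the dyadic $t$ ends the proof, the other values of $t$ being rounded down. □

### 3.5 Proof of Theorem 1

For a small constant $c_*$, define $t_*$ and $a_*$ by

$$t_*^{2\theta+1}=c_*\varepsilon^2\log(e/t_*),\qquad a_*=t_*^\theta .$$

Since $\theta\le n$, we have $\varepsilon^2\le t_*\le\varepsilon^{1/(2n+1)}$. Hence $a_*^2t_*\asymp\bar\varepsilon^{\,2}$, and $(a_*,t_*)$ is a working pair. If $\theta=0$, then $a_*=1$.

**Lemma 8.** *The pair $(a_*,t_*)$ is hidden. For every $a$, either $T(a)=0$ or $T(a)\ge\varepsilon^2$, and $T(a)=0$ for $a>Ca_*$. If $\varepsilon\le a\le a_*$ and $T(a)\le1/2$, then $(a,2T(a))$ is a working pair that is not hidden.*

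*Proof.* For the pair $(a_*,t_*)$ we must show that $|\{V\le t_*/c_*\}|\ge t_*$. If this set is not the whole torus, the last bound in (3) and continuity give a point $x$ with $V(x)=t_*/\sqrt{c_*}$. The image of $\Phi_x$ has measure at least $ct_*/\sqrt{c_*}$, and $V\le Ct_*/\sqrt{c_*}$ on it. This suffices when $c_*$ is small.

Consequently $T(a)\ge t_*$ for $a\le a_*$. If $a>a_*$ and $(a,t)$ is hidden, then $t\ge a^{1/\theta}\ge t_*$ and $V\ge a^{1/\theta}/\Lambda$. So $a^{2+1/\theta}\le C\bar\varepsilon^{\,2}$, which gives $a\le Ca_*$.

Finally, by (3), a hidden pair with $t\ge\varepsilon^2/2$ satisfies $(at)^{dn^2+2}\le C\bar\varepsilon^{\,2}$. Hence $4at\le\varepsilon^\beta$, and the last claim follows. □

**Lemma 9.** *There is $C_1\ge\Lambda$ such that, if $f\in B(\Sigma,\Lambda)$ and $g\in B(\Sigma',\Lambda)$ are both accepted, then for all $a\in\mathcal A$,*

$$|\{|f-g|>C_1a\}|\le C\big(T_\Sigma(a)+T_{\Sigma'}(a)\big).$$

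*Proof.* Let $\bar t=2\max(T_\Sigma(a),T_{\Sigma'}(a))$. We may assume that $\bar t\le1$. For $\Sigma$, take the working pair $(a,2T_\Sigma(a))$ if $a\le a_*$, and $(a_*,t_*)$ otherwise. Do the same for $\Sigma'$, and let $K$ be the associated operator. With $u=f-g$,

$$u=(f-Kf)-(g-Kg)+K(u-\chi*u)+K(\chi*u).$$

By Proposition 1, the first two terms are bounded by $Ca$ outside a set of measure $C\bar t$. By Lemma 5 and (4), the third is bounded by $C\varepsilon^{-3dn^2}r^\sigma\le C\varepsilon$. Since $f$ and $g$ are accepted, outside a set of measure $2\bar t$ the fourth is at most

$$C\varepsilon\sqrt{\ell(\bar t)}\,\big(V^{-1/2}+V'^{-1/2}\big).$$

If $a\le a_*$, the pair chosen for $\Sigma$ is not hidden, so $\varepsilon^2\ell(\bar t)/V\le a^2$ outside a set of measure $\bar t$. If $a>a_*$, then $V\ge t_*/\Lambda$, so $\varepsilon^2\ell(\bar t)/V\le Ca_*^2$ everywhere. The same argument applies to $V'$. □

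Now let $f\in B(\Sigma,\Lambda)$, and work on the event of Lemma 7. Then $f$ is accepted, and so is every function close enough to $f$ in $L_2$. By Lemma 8 and the first step of the procedure, each $g_a$ is accepted and lies in a ball $B(\Sigma',\Lambda)$ with $T_{\Sigma'}(a)\le2T_\Sigma(a)$. Lemma 9 gives

$$|\{|g_a-f|>C_1a\}|\le CT(a).$$

Suppose that $|g_b(x)-f(x)|\le C_1b$ for all $b\ge a$ in $\mathcal A$. Then $\hat a(x)\le a$, and so $|f_\varepsilon^*(x)-f(x)|\le3C_1a$. Therefore

$$|\{|f^*_\varepsilon-f|>3C_1a\}|\le C\sum_{b\in\mathcal A,\ b\ge a}T(b)\qquad(a\in\mathcal A).$$

Since $|f_\varepsilon^*-f|\le2\Lambda$, this gives $\|f^*_\varepsilon-f\|_\infty\le C\psi_\infty$. For finite $p$ it gives

$$\|f^*_\varepsilon-f\|_p^p\le(C\varepsilon)^p+C^p\sum_aa^p\sum_{b\ge a}T(b)\le(C\psi_p)^p .$$

Outside the event of Lemma 7 the loss is at most $2\Lambda$. This adds at most $2\Lambda\varepsilon\le C\psi_p$ to the risk. □

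## 4 Proof of Theorem 2

### 4.1 A prior with one amplitude

The following construction uses the second moment method, as in [11, Section 4].

**Proposition 4.** *Let $(a,t)$ be hidden, with $t\ge\varepsilon^2/2$, and let $c_0>0$ be small enough. There is a random function $F$, taking finitely many values, such that*

$$\|F\|_\infty\le c_0a,\qquad\|\Delta^n_{\tau X_i}F\|_{p_i}\le Cc_0\,h_i^{s_i}\min(1,|\tau|/h_i)^n\quad(|\tau|\le1).\tag{12}$$

*Moreover, when the signal is $F$, every estimator $\tilde f$ satisfies*

$$E\min\big\{t,\ |\{|\tilde f-F|\ge c_0\kappa a/2\}|\big\}\ge ct.\tag{13}$$

*Proof. Bumps.* As in Lemma 8, $at\le\varepsilon^\beta$, so Proposition 2 applies. Fix a smooth cutoff $0\le\varphi\le1$, equal to 1 near $0$ and supported in $|v|<\min(r_0,r_1/2)$. Given points $x_j$ that are $r_1$-separated for $\varrho$, put $\varphi_j=\varphi\circ\Phi_{x_j}^{-1}$ and $v_j=V(x_j)$.

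The supports of the $\varphi_j$ are disjoint. Both the support of $\varphi_j$ and the set $D_j=\{\varphi_j=1\}$ have measure of order $v_j$, and $|(h_iX_i)^n\varphi_j|\le C$. If the points form a maximal separated subset of a set $S$, their charts cover $S$, so $\sum v_j\ge c|S|$.

*Groups, general case.* Let $S$ be the set in Definition 3, and let $C_2$ be the constant in the last bound of (3). If $V\le C_2t$ on $S$, take a maximal separated subset of $S$ and keep a subfamily with $\sum v_j\asymp t$. Otherwise, by continuity, some point has $V=C_2t$. It belongs to $S$, and we keep this point alone. Each bump forms its own group.

*Groups, regular case.* Here $V\asymp v$ everywhere, for some $v\le Ct$ with $a^2v\le C\varepsilon^2\log(e/t)$. A maximal separated subset of $\mathbb T$ has $J\asymp1/v$ points. Form $k=\lceil tJ\rceil$ groups, each of $\lfloor J/k\rfloor\ge\max(1,c/t)$ bumps. Then $kv\asymp t$.

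In both cases, put $v_{\mathcal G}=\min_{j\in\mathcal G}|D_j|$ for each group $\mathcal G$. Then $\sum_{\mathcal G}v_{\mathcal G}\asymp t$.

*The prior.* Let $A=c_0\kappa a$. Independently in each group, take the zero function with probability $1/2$, and otherwise take $A\varphi_j$ with $j$ uniform in the group. Let $F$ be the sum. Its support has measure at most $Ct$, so

$$\|F\|_{p_i}+h_i^n\|X_i^nF\|_{p_i}\le Cc_0\,at^{1/p_i}=Cc_0\,h_i^{s_i}.$$

This gives (12).

*Testing.* Fix a group $\mathcal G$ of size $q$ and condition on the others. The likelihood ratio $Z$ of "one bump" against "no bump" satisfies

$$E_0Z^2\le1+q^{-1}\max_{j\in\mathcal G}\exp\big(A^2\|\varphi_j\|_2^2/\varepsilon^2\big)\le C .$$

Indeed, the exponent is bounded in the general case. In the regular case it is at most $\log(e/t)$ for small $c_0$. By the Cauchy–Schwarz inequality, $E_0\min(Z,1)\ge1/(1+E_0Z^2)$. Hence every test errs with probability at least $c$.

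Consider the test that declares a bump when $\tilde f>A/2$ on a subset of $\bigcup_{j\in\mathcal G}D_j$ of measure at least $v_{\mathcal G}/2$. If it errs, then $|\tilde f-F|\ge A/2$ on a subset of this union of measure at least $v_{\mathcal G}/2$.

The sum of $v_{\mathcal G}/2$ over the groups where the test errs is at most $Ct$, and its expectation is at least $ct$. This proves (13). □

### 4.2 Superposition of amplitudes

For each $a_k=2^{-k}\in\mathcal A$ with $T(a_k)>0$, choose a hidden pair $(a_k,t_k)$ with $t_k\ge T(a_k)/2$. By Lemma 8, Proposition 4 applies. Let $F_k$ be the resulting random functions, taken independent, and let $h_{i,k}$ be their bandwidths.

By (12), each $F_k$ belongs to $B(\Sigma,M)$ for small $c_0$. By (13), with probability at least $c$ the error exceeds $c\kappa a_k$ on a set of measure at least $ct_k$. This proves item 1, and item 2 for $p=\infty$.

Now let $p<\infty$ be different from all the $p_i$. Put $\mu=\frac12\min_i|1-p/p_i|>0$ and $w_k=a_k^pt_k$. Following the frequency envelope device of harmonic analysis, call $k$ a *peak* if $w_k\ge2^{-\mu|j-k|}w_j$ for all $j$.

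For a given $j$, any $k$ maximizing $2^{-\mu|j-k|}w_k$ is a peak, by the triangle inequality, and $w_j\le2^{-\mu|j-k|}w_k$. Hence

$$w:=\sum_{k\text{ peak}}w_k\ge c\,\psi_p^p .$$

We have $h_{i,k}^{s_i}=a_k^{1-p/p_i}w_k^{1/p_i}$. For two peaks, $|\log_2(w_j/w_k)|\le\mu|j-k|$, so

$$\big|\log_2\big(h_{i,j}^{s_i}/h_{i,k}^{s_i}\big)\big|\ge\mu|j-k| .$$

In each direction the bandwidths of the peaks are thus geometrically separated. Since $0<s_i<n$, the bounds (12) sum over the peaks to at most $Cc_0|\tau|^{s_i}$. Therefore $f=\sum_{k\text{ peak}}F_k$ belongs to $B(\Sigma,M)$ for small $c_0$.

For an estimator $\tilde f$, put

$$U=\sum_{k\text{ peak}}a_k^p\min\big\{t_k,\ |\{|\tilde f-f|\ge c_0\kappa a_k/2\}|\big\}.$$

Apply (13) to each $F_k$, after conditioning on the other summands and subtracting them. This gives $EU\ge cw$. Also $U\le w$, and $\|\tilde f-f\|_p^p\ge c\kappa^pU$ because the $a_k$ are dyadic. Consequently

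$$E\|\tilde f-f\|_p\ge c\kappa\,w^{1/p-1}EU\ge c\kappa\psi_p,$$

which is item 2.

For item 3, take the pair $(a_*,t_*)$ and one bump $\varphi_1$ at a point where $V\le Ct_*$. By (4), its support has Euclidean diameter at most $C\varepsilon^\eta$. So it has $q\ge c\,\varepsilon^{-\eta}$ translates with disjoint supports. For small $c_0$, the translates of $c_0a_*\varphi_1$ belong to $\mathcal F$, and $\|c_0a_*\varphi_1\|_2^2\le\eta\bar\varepsilon^{\,2}$. The testing argument of Proposition 4, applied to this single group, gives $\mathcal R_\infty(\mathcal F)\ge ca_*\ge c\psi_\infty$. □

## References

[1] Ammous, S., Dedecker, J., Duval, C. (2023). Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences. arXiv:2305.13572.

[2] Antonelli, G., Le Donne, E. (2022). Polynomial and horizontally polynomial functions on Lie groups. *Ann. Mat. Pura Appl.* 201. arXiv:2011.13665.

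[3] Cleanthous, G., Georgiadis, A., Kerkyacharian, G., Petrushev, P., Picard, D. (2020). Kernel and wavelet density estimators on manifolds and more general metric spaces. *Bernoulli* 26.

[4] Folland, G. B., Stein, E. M. (1982). *Hardy Spaces on Homogeneous Groups.* Princeton University Press.

[5] Goldenshluger, A., Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* 14.

[6] Goldenshluger, A., Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Related Fields* 143.

[7] Goldenshluger, A., Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* 159.

[8] Hörmander, L. (1967). Hypoelliptic second order differential equations. *Acta Math.* 119.

[9] Juditsky, A., Lepski, O., Tsybakov, A. (2009). Nonparametric estimation of composite functions. *Ann. Statist.* 37.

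[10] Kerkyacharian, G., Lepski, O., Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* 121.

[11] Kerkyacharian, G., Lepski, O., Picard, D. (2003). Non linear estimation in anisotropic multiindex denoising II. Preprint. Journal version: *Theory Probab. Appl.* 52 (2008).

[12] Lepskii, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

[13] Lepski, O. (2015). Adaptive estimation over anisotropic functional classes via oracle approach. *Ann. Statist.* 43.

[14] Lepski, O. (2022). Theory of adaptive estimation. *Proc. Int. Cong. Math. 2022*, vol. 7, 5478–5498.

[15] Nagel, A., Stein, E. M., Wainger, S. (1985). Balls and metrics defined by vector fields I: Basic properties. *Acta Math.* 155.

[16] Nemirovskii, A. S. (1985). Nonparametric estimation of smooth regression functions. *J. Comput. Syst. Sci.* 23.

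[17] Rothschild, L. P., Stein, E. M. (1976). Hypoelliptic differential operators and nilpotent groups. *Acta Math.* 137.

[18] Street, B. (2011). Multi-parameter Carnot–Carathéodory balls and the theorem of Frobenius. *Rev. Mat. Iberoam.* 27. arXiv:0901.2910.

[19] Tao, T., Wright, J. (2003). $L^p$ improving bounds for averages along curves. *J. Amer. Math. Soc.* 16.
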